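# Complexity analysis of outer iterations for implicit complementarity problems with a Lipschitz condition on the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Cao and Shi (J. Inequal. Appl., 2018) analyzed modulus-based methods for implicit complementarity problems whose obstacle map $m$ satisfies $|m(u)-m(v)|\le N|u-v|$ only on the feasible set. We show that no method achieves a dimension-free rate under this hypothesis from a bound on $\|N\|_2$ alone, however small the bound is. Suppose that $m$ is continuous, that $\|N\|_2$ is small relative to the system matrix, and that a starting point with positive, comparable slacks is given. For an $H_+$-matrix of order $n$ and a small accuracy $\epsilon\ge e^{-n}$, the optimal number of evaluations of $m$ is $\Theta(n^{1/3}\log^{2/3}(1/\epsilon))$. If all evaluations must be feasible, it is $\Theta(\sqrt n\log(1/\epsilon))$ for large $n$, for positive-definite matrices as well. The lower bounds cover randomized methods. If $N$ itself is known, $O(\log(1/\epsilon))$ feasible evaluations suffice.

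**MSC:** 65F10; 65Y20; 90C33

**Keywords:** implicit complementarity problem; modulus-based iterative method; feasible set; lower bound; oracle complexity

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a map $m:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem (ICP) asks for a vector $u$ with

$$u-m(u)\ge0,\qquad Au+q\ge0,\qquad (u-m(u))^T(Au+q)=0.\tag{1.1}$$

Its feasible set is $V=\{u:u\ge m(u),\ Au+q\ge0\}$. For constant $m$, (1.1) is a linear complementarity problem (LCP) [1].

A classical approach is to freeze $m$ at the current iterate and solve the resulting LCP [2]. Hong and Li [3] used Bai's modulus-based matrix splitting (MMS) iteration [4] for this inner problem, and multisplitting, two-step and relaxation variants followed [5–7]. Each outer iteration of the MMS method costs one evaluation of $m$. Wang, Cao and Shi [8] analyzed the method under the hypothesis

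$$|m(u)-m(v)|\le N|u-v|\quad\text{for all }u,v\in V,\qquad N\ge0,\quad\|N\|_2\le\lambda.\tag{1.2}$$

For small $\lambda$, their estimates would give accuracy $\epsilon$ after $O(\log(1/\epsilon))$ outer iterations in every dimension.

The case of a globally Lipschitz $m$ is well understood. For a symmetric positive-definite $A$ with condition number $\kappa$, Nesterov and Scrimali [9] cover $\lambda<1/\kappa$. Wachsmuth [10] proved unique solvability for $\lambda<2\sqrt\kappa/(\kappa+1)$ and showed that this range is sharp for moving-set problems. He also localized the hypothesis to a convex neighborhood of a solution by projecting onto it.

Condition (1.2) is weaker than a global one. For example, it admits $m_i(u)=\lambda e^{-u_i}$. The set $V$ is defined through $m$ and need not be convex, and the iterates may leave it. Smoothness assumed only on the feasible region occurs in the analysis of barrier methods [11], and feasible evaluations are the subject of safe optimization [12]. We know of no earlier lower bound for the ICP under (1.2). The bound of order $n^{1/3}$ of Todd and Ye [13] concerns a particular family of interior-point methods for linear programming.

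In this paper we determine how many evaluations of $m$ are needed under (1.2). Let $T=\ln(1/\epsilon)$.

| Known | Evaluations outside $V$ | Number of evaluations | System matrix |
|---|---|---|---|
| $N$ | none | $O(T)$ | positive-definite or $H_+$ |
| $\lambda$ only | none | $\Theta(\sqrt n\,T)$ | positive-definite or $H_+$ |
| $\lambda$ only | at most $K$ | $\Theta\big(T\sqrt{n/(K+1)}+n^{1/3}T^{2/3}\big)$ | $H_+$ |
| $\lambda$ only | unrestricted | $\Theta(n^{1/3}T^{2/3})$ | $H_+$ |

Here $m$ is continuous, and $\lambda$ obeys a smallness condition no stronger than those in [8, Theorems 4.2 and 4.3]. The starting point $u^{(0)}\in V$ has positive slacks $u^{(0)}-m(u^{(0)})$ that lie within a factor $1/\epsilon$ of one another. We take $\epsilon$ small and $n$ large in terms of $\lambda$, and the last two rows require $T\le n$. The work of solving inner LCPs is not counted.

The lower bounds hold for each individual matrix $A$ and for all randomized algorithms. Thus no choice of splitting, parameters or inner iteration counts avoids them. The upper bounds are attained by deterministic methods.

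Section 2 reduces the ICP to a contraction that can be evaluated only on part of its domain. Section 3 shows that the MMS method can fail under (1.2) and presents two other outer iterations. Section 4 proves the lower and upper bounds, and Section 5 concludes.

## 2 Preliminaries

Inequalities, absolute values and maxima are taken entrywise. We write $\|\cdot\|$ for $\|\cdot\|_2$, $\mathbf 1$ for the vector of ones, and $\mathbf 1_S$ for the indicator vector of an index set $S$.

The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle^{-1}$ exists and is nonnegative. In that case $|A^{-1}|\le\langle A\rangle^{-1}$.

Throughout, $A$ is positive-definite (not necessarily symmetric) or an $H_+$-matrix. It is then a $P$-matrix, so for every $b$ the LCP

$$u\ge b,\qquad Au+q\ge0,\qquad(u-b)^T(Au+q)=0$$

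has a unique solution $u=\Phi(b)$ [1]. Let $L\ge1$ be a constant such that, for all $q,b,b'$,

$$\|\Phi(b)-\Phi(b')\|\le L\|b-b'\|.\tag{2.1}$$

In Section 4.2 we also use a matrix $P\ge0$ such that, for all $q,b,b'$,

$$|\Phi(b)-\Phi(b')|\le P|b-b'|.\tag{2.2}$$

The following estimates are standard in kind. The constant in (a) corresponds to the threshold in [10], and (c) and (d) follow the computations in [4, 8].

**Lemma 2.1** *Let $A=F-G$, let $\Omega$ be a positive diagonal matrix, and let $F$ and $\Omega+F$ be nonsingular.*

(a) *If $A$ is symmetric positive-definite with condition number $\kappa$, one can take $L=(\kappa+1)/(2\sqrt\kappa)$.*

(b) *If $A$ is an $H_+$-matrix, one can take $P=\langle A\rangle^{-1}\operatorname{diag}(A)$.*

(c) *If $\eta=\|(\Omega+F)^{-1}(\Omega-F)\|+2\|(\Omega+F)^{-1}G\|<1$, one can take $L=2/(1-\eta)$.*

(d) *Let $F$ be an $H_+$-matrix, and put*
$$\psi_1=(\Omega+\langle F\rangle)^{-1}(2|G|+|\Omega-F|),\qquad\psi_2=(\Omega+\langle F\rangle)^{-1}|F|(I+|F^{-1}G|).$$
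*If $\|\psi_1\|<1$, one can take $P=I+2(I-\psi_1)^{-1}\psi_2$.*

*Proof* Let $u=\Phi(b)$, and let $\Delta$ denote the change in a quantity when $b$ is replaced by $b'$. For every positive diagonal $D$ we have $u=\max\{b,u-D(Au+q)\}$, so

$$|\Delta u|\le\max\{|\Delta b|,\,|(I-DA)\Delta u|\}.$$

In (a), choose a scalar $D$ with $\|I-DA\|=(\kappa-1)/(\kappa+1)$, and use $\|\Delta u\|^2\le\|\Delta b\|^2+\|I-DA\|^2\|\Delta u\|^2$. In (b), the choice $D=\operatorname{diag}(A)^{-1}$ gives $D\langle A\rangle|\Delta u|\le|\Delta b|$.

For (c) and (d), put $x=\frac12(u-b-\Omega^{-1}(Au+q))$. Then $u=b+|x|+x$, so $|\Delta u|\le|\Delta b|+2|\Delta x|$. Also

$$(\Omega+F)x=(\Omega-F)|x|+G(|x|+x)-Ab-q.$$

Since $2A=(\Omega+F)-(\Omega-F)-2G$, we get $\|\Delta x\|\le\eta\|\Delta x\|+\frac{1+\eta}2\|\Delta b\|$, which gives (c). In (d) we get $|\Delta x|\le\psi_1|\Delta x|+\psi_2|\Delta b|$. □

**Assumption 2.1** The map $m$ is continuous and satisfies (1.2), and $u\mapsto u-m(u)$ is invertible. We have $0<\theta:=\lambda L<1$. A point $u^{(0)}\in V$ with $r^{(0)}:=u^{(0)}-m(u^{(0)})>0$ is given.

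The smallness conditions in [8, Theorems 4.2 and 4.3] are

$$\lambda<\frac{1-\eta}{3-\eta}\qquad\text{and}\qquad\Big(\frac{2\|\psi_2\|}{1-\|\psi_1\|}+1\Big)\lambda<1,$$

understood with $\eta<1$ and $\|\psi_1\|<1$. By Lemma 2.1 they imply $\lambda L<1$ and $\lambda\|P\|<1$, respectively.

The condition $r^{(0)}>0$ cannot simply be dropped. Take $n=2$, $A=I$, $q=0$ and $u-m(u)=(-u_1-|u_2-1|,\,u_2)^T$. Then $V=\{(0,1)^T\}$, (1.2) holds with $N=0$, and the ICP has no solution.

By McShane's formula [14], the map with components

$$\tilde m_i(u)=\inf_{v\in V}\{m_i(v)+(N|u-v|)_i\}$$

agrees with $m$ on $V$ and satisfies (1.2) on all of $\mathbb R^n$. Define

$$f=\tilde m\circ\Phi,\qquad r(b)=b-f(b),\qquad\alpha=1-\theta,\qquad\chi=\frac{\max_ir_i^{(0)}}{\min_ir_i^{(0)}}.$$

Then $f$ is a contraction with constant $\theta$. Since $\Phi(u^{(0)})=u^{(0)}$, we have $r(u^{(0)})=r^{(0)}$.

**Lemma 2.2** *Let Assumption 2.1 hold.*

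(a) *We have $r(b)\ge0$ if and only if $b\ge m(\Phi(b))$. In that case $\Phi(b)\in V$ and $f(b)=m(\Phi(b))$.*

(b) *The ICP has a unique solution $u^{(*)}$, and $\|\Phi(b)-u^{(*)}\|\le L\|r(b)\|/\alpha$ for all $b$.*

*Proof* (a) If $b\ge m(\Phi(b))$, then $\Phi(b)\in V$ because $\Phi(b)\ge b$. Hence $f(b)=m(\Phi(b))$ and $r(b)\ge0$.

For the converse, note that $r$ is a homeomorphism of $\mathbb R^n$. Thus $U=\{b:r(b)>0\}$ is connected and has closure $\{b:r(b)\ge0\}$. The set $U'=\{b\in U:\Phi(b)\in V\}$ contains $u^{(0)}$, and it is closed in $U$ because $V$ is closed. It is also open. Indeed, at $b\in U'$ we have $\Phi(b)-m(\Phi(b))\ge r(b)>0$, and the left side is continuous in $b$. Therefore $U'=U$, and $\Phi$ maps the closure of $U$ into $V$.

(b) Let $b^{(*)}$ be the fixed point of $f$. By (a), $m(\Phi(b^{(*)}))=b^{(*)}$, so $\Phi(b^{(*)})$ solves the ICP. Conversely, a solution $u$ lies in $V$ and equals $\Phi(m(u))$, so $m(u)$ is a fixed point of $f$. Finally, $\|b-b^{(*)}\|\le\|r(b)\|/\alpha$. □

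We call the evaluation of $m$ at $\Phi(b)$ a *probe* of $b$. By Lemma 2.2, a probe decides whether $r(b)\ge0$. If so, the evaluation is feasible and gives $f(b)$ and $r(b)$.

For $0<\epsilon<1$, an *$\epsilon$-solution* is a vector $u$ with $\|u-u^{(*)}\|\le\epsilon\|r^{(0)}\|$. We put

$$T=\ln\frac1\epsilon,\qquad T_1=\ln\frac{2L\chi}{\alpha\epsilon}.$$

## 3 Outer iteration methods for ICP

The proofs in [8] apply (1.2) to iterates that need not belong to $V$. The following example shows that this step matters.

**Example 3.1** Let $n=1$, $A=F=\Omega=q=1$, $G=0$ and $0<\lambda<1/3$. Put $m(u)=-\lambda u$ for $u\ge0$ and $m(u)=-u/\lambda$ for $u<0$. Then $V=[0,\infty)$, $N=\lambda$ and $u^{(*)}=0$, and the hypotheses of [8, Theorems 4.1–4.3] hold. For any number of inner iterations, the MMS method [8, Method 3.2] reads $u^{(k+1)}=\max\{m(u^{(k)}),-1\}$. From $u^{(0)}=1$ it alternates between $1$ and $-\lambda$.

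If $N$ is known, the change in $m$ can be bounded before a step is taken. This leads to the first method.

**Method 3.1** (Outer iteration when $N$ is known)

Step 1: *Set $b^{(0)}:=u^{(0)}$, $\omega:=(1-\theta^2)/4$ and $k:=0$.*

Step 2: *Probe $b^{(k)}$ and put $r^{(k)}:=r(b^{(k)})$. If $L\|r^{(k)}\|\le\alpha\epsilon\|r^{(0)}\|$, return $\Phi(b^{(k)})$.*

Step 3: *With $E(d)=N|\Phi(b^{(k)}+d)-\Phi(b^{(k)})|$, solve*
$$d=\max\{-\omega r^{(k)},\,E(d)-r^{(k)}\}.\tag{3.1}$$
*Set $b^{(k+1)}:=b^{(k)}+d$ and $k:=k+1$, and go to Step 2.*

The right side of (3.1) is a $\theta$-contraction in $d$. So (3.1) has a unique solution, and finding it requires no evaluation of $m$.

If $N$ is unknown, we make the slack $r(b)$ follow a slowly varying target, as in short-step path following [15]. A coordinate that comes close to violating its constraint receives a permanent extra margin. Balancing the number of steps against the number of such corrections resembles the width reduction of Christiano et al. [16], where an exponent $1/3$ arises in a similar way.

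Fix an integer $K$ with $0\le K<n$, and put

$$h=\frac\alpha{32}\sqrt{\frac{K+1}n},\qquad t_0=\frac14\min_ir_i^{(0)}.$$

Let $k_0\ge0$ be the least integer with $(1+h)^{k_0}\ge\chi$. Define scales $t_k$ and targets $y^{(k)}$ by

$$\begin{aligned}t_k&=(1+h)^kt_0,& y^{(k)}&=\max\{r^{(0)},4t_k\mathbf 1\}&&(k\le k_0),\\ t_k&=(1+h)^{2k_0-k}t_0,& y^{(k)}&=4t_k\mathbf 1&&(k\ge k_0).\end{aligned}$$

The first phase equalizes the slacks, and the second reduces them. We have $y^{(0)}=r^{(0)}$ and

$$y^{(k)}\ge4t_k\mathbf 1,\qquad|t_{k+1}-t_k|\le ht_{k+1},\qquad|y^{(k+1)}-y^{(k)}|\le4ht_{k+1}\mathbf 1.\tag{3.2}$$

In the method, $s$ approximates $r(b)$ and $a$ holds the extra margins.

**Method 3.2** (Outer iteration when only $\lambda$ is known)

Step 1: *Set $b:=u^{(0)}$, $s:=r^{(0)}$, $a:=0$ and $k:=0$.*

Step 2: *Put $d:=y^{(k)}+t_ka-s$. If $t_k\le\alpha\epsilon t_0/(2L)$, return $\Phi(b)$. Otherwise let*
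$$s(\tau)=s+r(b+\tau d)-r(b),\qquad\mu(\tau)=\min_is_i(\tau)/t_k,$$
*and choose $\tau$ as follows.*

1. *If $\mu(1)\ge1$, take $\tau=1$.*
2. *Otherwise bisect $[0,1]$. At stage $j=1,2,\dots$, let $\tau$ be the midpoint of the current interval. If $\mu(\tau)<1$, keep the left half. If $\mu(\tau)>1+2^{-j/2}$, keep the right half. In the remaining case accept $\tau$.*

Step 3: *Set $(b,s):=(b+\tau d,\,s(\tau))$. While $s_i\le3t_k$ for some $i$, perform the repair*
$$a_i:=a_i+\alpha,\qquad s_i:=s_i+\alpha t_k,\qquad b:=f(b)+s.$$

Step 4: *If $\tau=1$, set $b:=f(b)+s$ and $k:=k+1$. In either case go to Step 2.*

Each trial point $b+\tau d$ is probed, and so is each result of an update $b:=f(b)+s$. One execution of Steps 2–4 is called a *pass*.

**Lemma 3.1** *Let Assumption 2.1 hold.*

(a) *Method 3.2 can be carried out by probes, and every bisection ends. Evaluations outside $V$ occur only in Step 2 of passes that use bisection.*

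(b) *The stopping test first holds at an index $k=O(T_1/h)$. If $\|a\|\le\sqrt n/4$ and $\|d\|\le t_k\sqrt n/4$ at that moment, the output is an $\epsilon$-solution.*

*Proof* (a) Put $z=s-r(b)$. We show by induction that at the start of each pass

$$s>2t_k\mathbf 1,\qquad\|z\|\le t_k.\tag{3.3}$$

This holds initially. Since $r(b+\tau d)=s(\tau)-z$, the inequality $\mu(\tau)\ge1$ implies $r(b+\tau d)\ge0$. Hence a probe either is feasible and gives $s(\tau)$, or shows that $\mu(\tau)<1$.

After $j$ unsuccessful stages, the interval has length $2^{-j}$, and the values of $\mu$ at its ends differ by more than $2^{-j/2}$. As $\mu$ is Lipschitz, the bisection ends.

The first assignment in Step 3 leaves $z$ unchanged and gives $s\ge t_k\mathbf 1$. An update $b:=f(b)+s=b+z$ replaces $z$ by $f(b+z)-f(b)$, whose norm is at most $\theta\|z\|$. After a repair we therefore have $\|z\|\le\theta(1+\alpha)t_k\le t_k$. After the update in Step 4 we have $\|z\|\le\theta t_k$. In both cases $r(b)=s-z\ge0$, so the probe is feasible.

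Step 3 ends with $s>3t_k\mathbf 1$. By (3.2), $3t_k\ge2t_{k+1}$ and $\theta t_k\le t_{k+1}$. Thus (3.3) holds for the next pass.

(b) The stopping index is $2k_0+\lceil\ln(2L/(\alpha\epsilon))/\ln(1+h)\rceil=O(T_1/h)$. There $r(b)=4t_k\mathbf 1+t_ka-d-z$, so $\|r(b)\|\le6t_k\sqrt n$. By Lemma 2.2(b), the error is at most $3\epsilon t_0\sqrt n\le\epsilon\|r^{(0)}\|$. □

## 4 Complexity analysis

We first prove a lower bound that is valid for both matrix classes, and then match it.

Fix $A$, $L$ and $\lambda>0$ with $\lambda L<1$. Let $\mathcal C$ be the class of all triples $(q,m,u^{(0)})$ that satisfy Assumption 2.1 and $\chi\le1/\epsilon$.

An *algorithm* receives $A,q,u^{(0)},\lambda,L$ and $\epsilon$. It evaluates $m$ at adaptively chosen points, starting with $u^{(0)}$, and outputs a vector. It may be randomized, and all its other computations are free.

A run is *$(Q,K)$-successful* if it returns an $\epsilon$-solution after at most $Q$ evaluations, at most $K$ of them outside $V$. Let $Q_K$ be the least $Q$ for which some algorithm is $(Q,K)$-successful with probability at least $2/3$ on every member of $\mathcal C$. We allow $K=\infty$.

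**Theorem 4.1** *Let $A$ be positive-definite or an $H_+$-matrix, let $0<\lambda<1/L$, and let $0<\epsilon<2^{-8}\lambda^2$.*

(a) *If $K+1\le2^{-14}\lambda^2n$, then*
$$Q_K+1\ge2^{-15}\lambda T\sqrt{\frac n{K+1}}.\tag{4.1}$$
*For $K=0$ this remains true if $\mathcal C$ is restricted to maps that satisfy (1.2) on all of $\mathbb R^n$.*

(b) *For every $K$, including $K=\infty$,*
$$Q_K+1\ge\min\big\{2^{-14}\lambda^2n,\ 2^{-10}(\lambda^2n)^{1/3}T^{2/3}\big\}.$$

In the hard problems, the obstacle rises steeply in a few hidden coordinates as $\|u\|_1$ decreases. An algorithm must either advance slowly or spend infeasible evaluations to find these coordinates.

*Proof* Part (b) follows from (a). Indeed, a $(Q,K)$-successful run is $(Q,Q)$-successful. If $Q=Q_K$ satisfies $Q+1\le2^{-14}\lambda^2n$, then (a) gives $(Q+1)^{3/2}\ge2^{-15}\lambda T\sqrt n$.

To prove (a), suppose that an algorithm is $(Q,K)$-successful with probability at least $2/3$ on every member of $\mathcal C$, where $Q$ violates (4.1). Replacing $K$ by $\min\{K,Q\}$, we may assume $K\le Q$. Put

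$$\sigma=2^{-7}\lambda\sqrt{\frac n{K+1}}\ge1,\qquad J=\Big\lfloor\frac{\sigma T}2\Big\rfloor\ge\frac{\sigma T}4,\qquad p=\frac{64(K+1)}J.$$

Then $Q+1<2^{-8}\sigma T\le J/64$. In particular, $p\le1$ and $Q\le J/2$.

*A random obstacle.* Let $\ell(u)=\|u\|_1/n$, and let $\ell_j=(1+1/\sigma)^{-j}$ for $0\le j\le J$. Then $\ell_J\ge e^{-J/\sigma}\ge\sqrt\epsilon$. For $1\le j\le J$, define $\beta_j$ on $[0,\infty)$ by

$$\beta_j(x)=2x\quad(x\le\ell_j),\qquad\beta_j(x)=0\quad(x\ge\ell_{j-1}),$$

with linear interpolation in between. Each $\beta_j$ is nonnegative and has Lipschitz constant $2\sigma$.

Choose $\xi,i_1,\dots,i_J$ independently. The number $\xi$ is uniform on $\{\lambda/4,\lambda/2\}$. With probability $p$, the label $i_j$ is uniform on $\{1,\dots,n\}$, and otherwise $i_j=0$. Let $S$ be the set of nonzero labels. Define

$$\hat m_i(u)=\xi\max\{\ell_J-\ell(u),0\}+\max_{j:\,i_j=i}\beta_j(\ell(u)),$$

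where an empty maximum is zero. Put $\hat g(u)=u-\hat m(u)$ and $W=\{u:\hat g(u)\ge0\}$. Note that $\hat m(u)=0$ whenever $\ell(u)\ge1$.

Let $\mathcal G$ be the event $|S|\le2^{10}(K+1)$. The expectation of $|S|$ is at most $pJ$, so Markov's inequality gives $\Pr(\mathcal G)\ge15/16$. On $\mathcal G$, the map $\hat m$ satisfies (1.2) on all of $\mathbb R^n$ with

$$N=\frac1n(\xi\mathbf 1+2\sigma\mathbf 1_S)\mathbf 1^T,\qquad\|N\|\le\xi+2\sigma\sqrt{|S|/n}\le\lambda.$$

In particular, $\hat g$ is then a homeomorphism.

*Values outside $W$.* Assume $\mathcal G$. For a constant $\delta>0$ to be fixed below, put $\varphi(x)=\min\{1,\max\{0,-x/\delta\}\}$ and

$$\Psi(w)=w-\varphi\big(\min_iw_i\big)\mathbf 1,\qquad\Gamma(w)=\hat g^{-1}(w+\mathbf 1)-\mathbf 1.$$

On each line parallel to $\mathbf 1$, parametrized by $x=\min_iw_i$, the map $\Psi$ acts as the increasing bijection $x\mapsto x-\varphi(x)$. So $\Psi$ and $\Gamma$ are continuous bijections. Both fix every $w\ge0$. For $\Gamma$ this follows from $\ell(w+\mathbf 1)\ge1$.

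Define $g=\Gamma\circ\Psi\circ\hat g$ and $m(u)=u-g(u)$. Then $m$ is continuous, $g$ is invertible, and $\{u:g(u)\ge0\}=W$. Moreover,

$$m(u)=\hat m(u)\ \text{ if }u\in W,\qquad m(u)=\mathbf 1\ \text{ if }\min_i\hat g_i(u)\le-\delta.\tag{4.2}$$

Take $u^{(0)}=\mathbf 1$ and $q=2|A|\mathbf 1$, so that $Au+q\ge0$ on $[0,2]^n$. Since $V\subseteq W$ and $r^{(0)}=\mathbf 1$, the triple $(q,m,u^{(0)})$ belongs to $\mathcal C$.

*The solution depends on $\xi$.* On $\mathcal G$ we have $\zeta:=1-2|S|/n\in[7/8,1]$. Put

$$\ell^*=\frac{\xi\ell_J}{\zeta+\xi},\qquad u^{(*)}=\xi(\ell_J-\ell^*)\mathbf 1+2\ell^*\mathbf 1_S.$$

Then $\ell(u^{(*)})=\ell^*\le\ell_J$ and $\hat m(u^{(*)})=u^{(*)}\in[0,2]^n$. Hence $u^{(*)}$ is the solution of the ICP, which is unique by Lemma 2.2. For fixed labels, the two values of $\xi$ give values of $\ell^*$ that differ by

$$\frac{\lambda\ell_J}4\cdot\frac\zeta{(\zeta+\lambda/2)(\zeta+\lambda/4)}\ge\frac{\lambda\sqrt\epsilon}8>2\epsilon.$$

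The two solutions are thus more than $2\epsilon\sqrt n$ apart, and no vector is an $\epsilon$-solution of both problems.

*The algorithm rarely learns $\xi$.* For every realization, whether or not in $\mathcal G$, define the *ideal run* as follows. A query $u$ is answered by $\hat m(u)$ if $u\in W$, and by $\mathbf 1$ otherwise. The run is aborted if it asks for evaluation number $Q+1$, or once it has made $K+1$ queries outside $W$.

The query $u=0$ always lies outside $W$. For a query $u\ne0$, inspect the labels $i_j$ with $\ell_{j-1}>\ell(u)$ in increasing order of $j$. Stop at the first $j$ for which $i_j\ne0$ and $u_{i_j}<\beta_j(\ell(u))$, and say that this label *blocks* $u$. There are three cases.

- If $u$ is blocked, then $u\notin W$ and the answer is $\mathbf 1$.
- If $u$ is not blocked and $\ell(u)\ge\ell_J$, the inspected labels determine $\hat m(u)$. They therefore determine the answer and whether $u\in W$.
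- If $u$ is not blocked and $\ell(u)<\ell_J$, call the query *decisive*. All $J$ labels have then been inspected.

Until the first decisive query, the run depends only on the algorithm's random choices and the labels inspected so far.

Let $X_j$ be the indicator of the event that $i_j$ is inspected, and that the first query $u$ to inspect it has $\ell(u)\le\ell_j$. Both $X_j$ and this query are determined by the algorithm's random choices and $i_1,\dots,i_{j-1}$. At most $n/2$ entries of $u$ are at least $2\ell(u)=\beta_j(\ell(u))$. So, given $X_j=1$, the label $i_j$ blocks this query with probability at least $p/2$. Each query is blocked at most once, and at most $K+1$ queries are blocked. Therefore

$$\frac p2\,\mathbb E\sum_{j=1}^JX_j\le K+1.$$

A query inspects at most one label $i_j$ with $\ell(u)>\ell_j$. Hence a decisive query forces $\sum_jX_j\ge J-Q\ge J/2$. By Markov's inequality,

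$$\Pr(\text{some query is decisive})\le\frac{4(K+1)}{pJ}=\frac1{16}.$$

Now fix the labels and the algorithm's random choices. If there is no decisive query, the ideal run is the same for both values of $\xi$. On $\mathcal G$, its output is correct for at most one of them. Consequently,

$$\Pr(\mathcal G\text{ holds and the ideal run returns an }\epsilon\text{-solution})\le\frac12+\frac1{16}.\tag{4.3}$$

*Comparison with the actual run.* The ideal run has finitely many queries and does not depend on $\delta$. So the probability that one of its queries satisfies $-\delta<\min_i\hat g_i(u)<0$ tends to zero with $\delta$. Fix $\delta$ so that it is less than $1/16$.

On $\mathcal G$ and outside this event, (4.2) shows that the actual run on $m$ agrees with the ideal run until the latter ends or is aborted. If it is aborted, the actual run is not successful. By (4.3), the probability that $\mathcal G$ holds and the actual run is successful is less than $5/8$. By hypothesis it is at least $\frac23\cdot\frac{15}{16}=\frac58$. This contradiction proves (4.1).

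For $K=0$ we may use $\hat m$ in place of $m$, because a successful run makes no query outside $W$ and so coincides with the ideal run. □

### 4.1 The case of a positive-definite matrix

The results of this subsection use only (2.1), so they apply to $H_+$-matrices too. For symmetric positive-definite $A$ they cover the whole range $\lambda<2\sqrt\kappa/(\kappa+1)$.

**Theorem 4.2** *Let Assumption 2.1 hold.*

(a) *Method 3.1 evaluates $m$ only in $V$, and*
$$\|\Phi(b^{(k)})-u^{(*)}\|\le\frac L\alpha\|r^{(k)}\|\le\frac L\alpha\Big(1-\frac{(1-\theta^2)^2}4\Big)^{k/2}\|r^{(0)}\|.$$

(b) *Method 3.2 with $K=0$ evaluates $m$ only in $V$. It returns an $\epsilon$-solution after $O(\sqrt n\,T_1/\alpha)$ evaluations, with an absolute implied constant.*

*Proof* (a) Assume inductively that $r:=r^{(k)}\ge0$. Write $r^+=r(b^{(k+1)})$ and $E=E(d)$. Since $|f(b^{(k)}+d)-f(b^{(k)})|\le E$, equation (3.1) gives

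$$0\le r+d-E\le r^+\le r+d+E.$$

So the next probe is feasible. If $d_i=-\omega r_i$, convexity of the square gives

$$(r_i^+)^2\le(1-\omega)r_i^2+\frac{E_i^2}\omega=(1-\omega+\omega\theta^2)r_i^2+\frac{E_i^2-\theta^2d_i^2}\omega.$$

Otherwise $d_i=E_i-r_i>-\omega r_i$. Then $E_i\ge r_i/2$, so $|d_i|\le E_i$, and

$$(r_i^+)^2\le4E_i^2=\frac{(1-\theta^2)E_i^2}\omega\le\frac{E_i^2-\theta^2d_i^2}\omega.$$

Summing over $i$ and using $\|E\|\le\theta\|d\|$, we obtain $\|r^+\|^2\le(1-\omega(1-\theta^2))\|r\|^2$. Now apply Lemma 2.2(b).

(b) We show that $a=0$ and $\|d\|\le t_k/4$ at the start of every pass. Initially $d=0$. In a pass with these properties,

$$s(1)=y^{(k)}-\big(f(b+d)-f(b)\big)>3t_k\mathbf 1.$$

So $\tau=1$ is accepted and no repair occurs. We have $4h\sqrt n=\alpha/8$. By (3.2), the next direction has norm at most

$$\frac{\theta t_k}4+4h\sqrt n\,t_{k+1}\le\frac{t_{k+1}}4\Big(\theta+h+\frac\alpha2\Big)\le\frac{t_{k+1}}4.$$

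Each pass uses two probes and increases $k$. Lemma 3.1 gives the assertion. □

On $\mathcal C$ we have $T_1=O(T)$ when $\lambda$ and $L$ are fixed and $\epsilon$ is small. Theorems 4.1(a) and 4.2(b) therefore give the following result.

**Corollary 4.1** *Let $A$ be positive-definite or an $H_+$-matrix, and let $0<\lambda<1/L$. If $n\ge2^{14}\lambda^{-2}$ and $0<\epsilon<2^{-8}\lambda^2$, then*
$$Q_0=\Theta\big(\sqrt n\,\ln(1/\epsilon)\big),$$
*with constants depending only on $\lambda$ and $L$. The same holds for the subclass in which (1.2) is valid on all of $\mathbb R^n$.*

**Remark 4.1** If (1.2) holds globally, the iteration $b:=m(\Phi(b))$ contracts by the factor $\theta$ in every dimension. Corollary 4.1 shows that keeping the evaluations in $V$ costs a factor of order $\sqrt n$ when only $\lambda$ is known. Theorem 4.2(a) shows that knowledge of $N$ removes this cost.

### 4.2 The case of an $H_+$-matrix

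Under the entrywise bound (2.2), all search directions of Method 3.2 are dominated by multiples of one vector. The method does not know this vector, but its norm limits the total cost of all failed trials.

**Theorem 4.3** *Let $A$ be an $H_+$-matrix, let (2.2) hold with $\|P\|\le L$, and let Assumption 2.1 hold. For every integer $0\le K<n$, Method 3.2 returns an $\epsilon$-solution after*
$$O\Big(\frac1\alpha\Big(T_1\sqrt{\frac n{K+1}}+K\Big)\Big)$$
*evaluations of $m$, at most $K$ of them outside $V$. The implied constant is absolute.*

*Proof* Put $M=NP$. Then $|f(b)-f(b')|\le M|b-b'|$ and $\|M\|\le\theta$. The nonnegative matrix $(1+h)M+hI$ has norm at most $\theta+2h\le1-\alpha/2$. Hence the equation

$$v=(1+h)Mv+hv+4h\mathbf 1\tag{4.4}$$

has a solution $v\ge0$, and

$$Mv\le v,\qquad\|v\|\le\frac{8h\sqrt n}\alpha=\frac{\sqrt{K+1}}4.\tag{4.5}$$

Regard $d=y^{(k)}+t_ka-s$ as a function of the current state. We claim that throughout the computation

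$$|d|\le t_kv,\qquad0\le a\le v.\tag{4.6}$$

Initially $d=a=0$. Three operations change these quantities.

The first assignment in Step 3 replaces $d$ by $(1-\tau)d+f(b+\tau d)-f(b)$. The absolute value of this vector is at most $t_k((1-\tau)v+\tau Mv)\le t_kv$. For $\tau=1$ it is at most $t_kMv$.

A repair does not change $d$. Just before a repair of coordinate $i$,

$$3t_k\ge s_i=y_i^{(k)}+t_ka_i-d_i\ge t_k(4+a_i-v_i).$$

Thus $a_i+1\le v_i$. The repair therefore preserves $a_i\le v_i$, and only coordinates with $v_i\ge1$ are ever repaired.

The index $k$ increases only after a step with $\tau=1$. By (3.2) and (4.4), the new $d$ satisfies

$$|d|\le t_kMv+ht_{k+1}(4\mathbf 1+v)\le t_{k+1}v.$$

This proves (4.6). It follows that the total number of repairs is at most

$$\frac1\alpha\sum_{i:\,v_i\ge1}v_i\le\frac{\|v\|^2}\alpha\le\frac{K+1}{16\alpha}.\tag{4.7}$$

Next consider a bisection that accepts $\tau$ at stage $j$. Including the trial at $1$, it uses $j+1$ probes. Let $i$ attain the minimum in $\mu(\tau)$, and let $\tau_-=\tau-2^{-j}$ be the left end of the last interval. The bisection rule and (3.3) give

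$$s_i(\tau_-)>(1+2^{-(j-1)/2})t_k,\qquad s_i(\tau)\le(1+2^{-j/2})t_k.$$

On the other hand, $|s(\tau)-s(\tau_-)|\le2^{-j}(|d|+M|d|)\le2^{1-j}t_kv$. Hence

$$v_i\ge\frac{\sqrt2-1}2\,2^{j/2}\ge\frac{j+1}{10}.$$

We charge these at most $10v_i$ probes to coordinate $i$.

The repairs that follow raise $s_i$ from below $2t_k$ to above $3t_k$, so they increase $a_i$ by more than $1$. By (4.6), coordinate $i$ is charged at most $v_i$ times. All bisections together, with their initial trials, therefore use at most

$$10\|v\|^2\le\tfrac58(K+1)<K+1$$

probes. By Lemma 3.1(a), at most $K$ evaluations lie outside $V$.

Every other pass increases $k$ and uses two probes apart from repairs. By Lemma 3.1(b) there are $O(T_1/h)$ such passes. Together with (4.7), this proves termination and the stated count. By (4.5), (4.6) and Lemma 3.1(b), the output is an $\epsilon$-solution. □

**Corollary 4.2** *Let $A$ be an $H_+$-matrix, let (2.2) hold with $\|P\|\le L$, and let $0<\lambda<1/L$. If $e^{-n}\le\epsilon<2^{-8}\lambda^2$, then for every $0\le K\le\infty$,*
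$$Q_K=\Theta\Big(\sqrt{\frac n{K+1}}\,\ln\frac1\epsilon+n^{1/3}\ln^{2/3}\frac1\epsilon\Big),$$
*with constants depending only on $\lambda$ and $L$.*

*Proof* Put $R=n^{1/3}T^{2/3}$. Then $1\le T\le R\le n$ and $T\sqrt{n/R}=R$. For the upper bound, apply Theorem 4.3 with $K+1$ replaced by $\min\{K+1,\lceil R\rceil\}$.

For the lower bound, note that $Q_K\ge1$. Theorem 4.1(b) gives $Q_K+1\ge2^{-14}\lambda^2R$, which accounts for the second term. If $K+1\le2^{-14}\lambda^2n$, Theorem 4.1(a) accounts for the first. Otherwise the first term is at most $2^7T/\lambda\le2^7R/\lambda$. □

**Remark 4.2** The $H_+$ property serves only to define $\Phi$ and to supply $P$. Theorem 4.3 and Corollary 4.2 also hold for every positive-definite matrix that satisfies (2.2) with $\|P\|\le L<1/\lambda$.

## 5 Conclusions

We have studied the ICP under the hypothesis of [8], a Lipschitz condition on the feasible set alone. Under Assumption 2.1, a dimension-free linear rate is attainable if $N$ is known, and impossible if only a bound on its norm is known. In the latter case, and in the ranges of Corollaries 4.1 and 4.2, the optimal number of evaluations has order $\sqrt n\log(1/\epsilon)$ for feasible methods. For unrestricted methods on $H_+$-matrices it has order $n^{1/3}\log^{2/3}(1/\epsilon)$.

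Two questions remain open. For positive-definite matrices not covered by Remark 4.2, we have only placed the unrestricted complexity between these two orders. Also, the hard maps for $K>0$ are steep just outside the feasible set, and we have not determined how a moderate global Lipschitz bound on $m$ would change the complexity.
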